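\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\Hm}{{\mathsf H}}
\newcommand{\TT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\hQ}{\hat{\mathbf Q}}
\newcommand{\hR}{\hat{\mathbf R}}
\newcommand{\Ri}{\mathbf R_{\rm int}}
\newcommand{\zs}{z_{\rm s}}
\newcommand{\as}{\mathbf a_{\rm s}}
\newcommand{\Tc}{\bar\Theta}

\begin{document}
\title{Covariance-Reconstruction Robust Adaptive Beamforming: A Square-Root Law and Conditions for Asymptotic Optimality}
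\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance-reconstruction beamforming estimates the interference-plus-noise covariance by integrating the Capon spectrum outside the sector of the desired signal. The method is near-optimal in simulations, yet the estimate is inconsistent: a strong point interferer of power $q$ is reconstructed with power of order $\sqrt q$. We prove that the square root suffices on a calibrated $N$-sensor uniform linear array with uncorrelated sources and unit white noise. The sample covariance need only be correct within a constant factor, as it is with high probability from $8N$ Gaussian snapshots containing the signal. We first show that the square of the reconstruction over all directions dominates the true covariance, up to a constant independent of $N$ and of the sources. Next, suppose that the sector extends at least $G/N$ on each side of the signal, contains no interferer, and is clear, meaning that the optimal beamformer loses only a bounded factor at each of its directions. The diagonally loaded reconstruction beamformer, steered to the Capon peak, then attains a fraction $1-\mathcal O(\log^2G/G+1/p)$ of the optimal signal-to-interference-plus-noise ratio (SINR), where $p$ is the array signal-to-noise ratio (SNR). The bound has no further dependence on the number, spacing, spread or power of the interferers, and its rate in $G$ is sharp up to the logarithmic factor. In contrast, when the integral runs over two direction parameters, as for a planar array, a single interferer generically drives the fraction to zero like $\log^2q/q$.
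\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} adaptive beamformer must learn the interference from data that usually contain the desired signal as well. Without the signal, the cost of learning is given by the law of Reed, Mallett, and Brennan \cite{rmb}: sample matrix inversion with $N$ sensors and $T$ snapshots retains on average a fraction $(T-N+2)/(T+1)$ of the optimal SINR. With the signal present, the required training grows with the SNR \cite{boroson}, and a small steering error makes the beamformer cancel the signal. Robust adaptive beamforming exists largely to prevent this cancellation.

Two remedies dominate. Worst-case design \cite{vgl} protects a neighborhood of the presumed steering vector. The reconstruction method of Gu and Leshem \cite{gu} replaces the sample covariance by an integral of the Capon spectrum \cite{capon} over the directions outside the signal sector, and it has many descendants \cite{huang,zhang,luo}. Zhao, Zhou, Pu, and Palomar \cite{zhao} recently proved that the reconstruction beamformer is itself a worst-case beamformer with particular parameters. They concluded that worst-case design inherits the immunity of reconstruction to cancellation.

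That immunity, and the near-optimal SINR that comes with it, rest mainly on simulation. A consistency argument cannot establish them. It is the height of a Capon peak, not its area, that measures power \cite{lacoss}, so the integral underestimates a strong interferer by an unbounded factor even with unlimited data. The question is why such an estimate yields a good beamformer, and in which scenes it does.

We give three answers. The first two concern a calibrated uniform linear array (ULA) with uncorrelated sources, white noise, and a sample covariance that is correct within a constant factor.
\begin{itemize}
\item First, we prove a square-root law (Theorem \ref{thm:sqrt}). The square of the reconstruction over all directions dominates the true covariance, up to a constant that depends on neither the array size nor the sources. A corresponding inequality survives the removal of the signal sector, at every SNR, provided that the Capon spectrum in the sector is bounded away from the signal peak.
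\item Second, we prove asymptotic optimality (Theorem \ref{thm:opt}). If the sector is clear and has half-width $G/N$, the loaded reconstruction beamformer has relative SINR loss $\mathcal O(\log^2G/G)$. Estimating the signal direction adds a term inversely proportional to the array SNR. The interference may consist of order $N$ sources of unbounded power. The same guarantee holds for the worst-case beamformer with a small spherical uncertainty set and the reconstructed matrix.
\item Third, we show that the method works with no margin (Theorem \ref{thm:dim}). For one strong interferer on a nondegenerate $d$-dimensional array manifold, the power to which the Capon spectrum must be raised has critical value $(d+1)/2$. The standard method is thus exactly critical for $d=1$ and generically fails for $d\ge2$.
\end{itemize}

Section \ref{sec:model} gives the model and reviews earlier analyses. Sections \ref{sec:sqrt} and \ref{sec:opt} present the square-root law and the optimality theorem. Section \ref{sec:insight} examines their scope, and Section \ref{sec:con} concludes. Proofs are collected in the appendices.

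We write vectors and matrices in boldface and put $\|\bw\|_{\bS}^2=\bw^\Hm\bS\bw$. The unit circle is $\TT$, its normalized arc length is $m$, and $D(\xi,s)=\{z\in\TT:|z-\xi|\le s\}$. A vector $\bw\in\mathbb C^N$ is identified with the polynomial $w(z)=\sum_{n=0}^{N-1}w_nz^n$. The part of a trigonometric polynomial $v$ with nonnegative frequencies is $[v]_+$. The letter $c$ denotes absolute constants, and $C$ denotes constants depending only on the parameters named in the statement. Both may change from line to line. We write $f\asymp g$ when $f/g$ stays between two positive constants.

\section{Signal Model and Existing Analyses}\label{sec:model}

A ULA with $N\ge2$ sensors at half-wavelength spacing has steering vector
\[
\ba(z)=N^{-1/2}[1,\bar z,\ldots,\bar z^{N-1}]^{\mathsf T},\qquad z=e^{j\pi\sin\theta},
\]
so that $w(z)=\sqrt N\,\ba^\Hm(z)\bw$. We normalize the noise power to one. The desired signal has direction $\zs$, steering vector $\as=\ba(\zs)$, and array SNR $p>0$, which is $N$ times the input SNR. The covariance matrices are
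\begin{equation}\label{eq:model}
\Ri=\int\ba\ba^\Hm d\mu,\qquad \bQ=\bI+\Ri,\qquad \bR=\bQ+p\,\as\as^\Hm .
\end{equation}
Here $\mu$ is any finite positive measure, so point, clustered and spread interferers are all allowed. The signal sector is a known closed arc $\Theta$ with complement $\Tc$. We assume throughout that
\[
\mu(\Theta)=0,\qquad D(\zs,\Delta)\subset\Theta\quad\text{for some }0<\Delta\le\tfrac12,
\]
and put $G=N\Delta$. Up to a constant, $G$ counts the beamwidths between the signal and the edge of this arc.

For $\bS\succ\mathbf0$, the Capon spectrum is
\begin{equation}\label{eq:capon}
P_{\bS}(z)=\frac1{\ba^\Hm(z)\bS^{-1}\ba(z)}=\min_{\bw}\frac{N\|\bw\|_{\bS}^2}{|w(z)|^2}.
\end{equation}
The optimal SINR is $p/P_{\bQ}(\zs)$, and a weight vector $\bw$ attains the fraction
\[
\rho(\bw)=P_{\bQ}(\zs)\,|\bw^\Hm\as|^2/\|\bw\|_{\bQ}^2
\]
of it. We call $\rho$ the efficiency. Our only assumption on the sample covariance $\hR$ is
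\begin{equation}\label{A1}
\kappa^{-1}\bR\preceq\hR\preceq\kappa\bR. \tag{A1}
\end{equation}
For $T\ge8N$ independent circular Gaussian snapshots, \eqref{A1} holds with $\kappa=16$ and probability at least $1-2e^{-T/32}$. Indeed, the real and imaginary parts of the whitened snapshots form, after scaling, a $T\times2N$ standard Gaussian matrix. Its singular values lie within $\sqrt{2N}+\sqrt T/4$ of $\sqrt T$ with that probability \cite{ds}. All results below are deterministic once \eqref{A1} holds.

\subsection{The Reconstruction Beamformer}

For a function $V$ on $\TT$, let $\cT(V)=N\int V\ba\ba^\Hm dm$. Then $\bu^\Hm\cT(V)\bw=\int Vw\bar u\,dm$, and hence $\|\cT(V)\bw\|^2\le\int|Vw|^2dm$. With $\hat P=P_{\hR}$ and loading level $\gamma\ge0$, the reconstruction and its beamformer for the look direction $z_0$ are
\begin{equation}\label{eq:rec}
\hQ=\cT(\hat P1_{\Tc})+\gamma\bI,\qquad \bw_{z_0}=P_{\hQ}(z_0)\,\hQ^{-1}\ba(z_0).
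\end{equation}
We also use the reconstruction over all directions, $\bF=\cT(\hat P)$. These integrals are uniform in spatial frequency. Integration in the physical angle, as written in \cite{gu,zhao}, is covered by Remark \ref{rem:angle}.

\subsection{Existing Analyses}

Mohammadzadeh et al.\ \cite{moh} pointed out that the accuracy of the Capon reconstruction had not been demonstrated, and examined it by an approximate analysis. Zheng et al.\ \cite{zheng} studied how errors in the estimated interference powers affect the SINR. The equivalence in \cite{zhao} holds for any positive definite matrix in place of $\hQ$, so it does not address the quality of the estimate.

The closest rigorous work is that of Cheng, Chen, and Song \cite{cheng}, who determine the first-order minimax SINR loss on a ULA and attain it with a parametric beamformer. Their training is signal-free, $N$ and the number of interferers are fixed, the powers and separations lie in a compact set, and $T\to\infty$. We know of no earlier SINR guarantee for \eqref{eq:rec} that is uniform in the array size and the source powers.

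\section{The Square-Root Law}\label{sec:sqrt}

The starting point is that $1/\hat P$ is a positive trigonometric polynomial of degree at most $N-1$. It therefore equals $|\varphi|^2$ for a polynomial $\varphi$ of degree at most $N-1$ without zeros in the closed unit disk. Thus $\bF$ is an autoregressive covariance matrix, and the classical Bernstein--Szeg\H{o} formula \cite{simon}, known in matrix form as the Gohberg--Semencul formula, inverts it.

\begin{lem}[Explicit Inverse]\label{lem:inv}
Let $\psi(z)=z^N\overline{\varphi(1/\bar z)}$. For $\zeta\in\TT$, the vector $\mathbf k_\zeta=\sqrt N\bF^{-1}\ba(\zeta)$ is the polynomial
\begin{equation}\label{eq:kernel}
k_\zeta(z)=\frac{\varphi(z)\overline{\varphi(\zeta)}-\psi(z)\overline{\psi(\zeta)}}{1-z\bar\zeta}.
\end{equation}
For any $\bb$, the vector $\bF^{-1}\bb$ is the polynomial $\varphi[\bar\varphi b]_+-\psi[\bar\psi b]_+$.
\end{lem}
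\begin{IEEEproof}The proof is in Appendix \ref{app:lem}.\end{IEEEproof}

Since $|\varphi|^2=|\psi|^2=1/\hat P$ on $\TT$, every power pattern produced by $\bF^{-1}$ carries the factor $1/\hat P$. The depth of a null is therefore set by the height of the Capon peak, although the matrix sees only its area. To sum over arbitrarily many interferers, we need a way to count them.

Call $\bS$ \emph{admissible} if $\|\bw\|_{\bS}^2=\int|w|^2d\nu$ for a finite measure $\nu\ge m$. Both $\bQ$ and $\bR$ are admissible; for $\bQ$ the measure is $m+\mu/N$. Put
\[
K_{\bS}=N/P_{\bS},\qquad d\Lambda_{\bS}=K_{\bS}\,d\nu .
\]
For any $\bS$-orthonormal basis $\{e_n\}$ we have $K_{\bS}=\sum_n|e_n|^2$. Hence $\Lambda_{\bS}$ has mass $N$, and it describes how the $N$ degrees of freedom are distributed over the directions.

We use the following classical fact on Szeg\H{o} quadrature \cite{simon,jnt}. Every $z_0\in\TT$ belongs to a \emph{node system} of $N$ distinct points $z_0,\ldots,z_{N-1}\in\TT$ such that the vectors $\mathbf f_n=P_{\bS}(z_n)^{1/2}\bS^{-1}\ba(z_n)$ are $\bS$-orthonormal. Thus $f_n(z_l)=0$ for $l\ne n$, and $|f_n(z_n)|^2=K_{\bS}(z_n)$. The node systems are the level sets of one Blaschke product of degree $N$, so distinct systems interlace.

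\begin{lem}[Counting]\label{lem:count}
Let $\bS$ be admissible, $\xi\in\TT$ and $s>0$. Both $\Lambda_{\bS}(D(\xi,s))$ and the number of nodes of any one system in $D(\xi,s)$ are at most
\[
4+4Ns+2\log P_{\bS}(\xi).
\]
\end{lem}
\begin{IEEEproof}The proof is in Appendix \ref{app:lem}.\end{IEEEproof}

A dense cluster of strong interferers thus forces the Capon spectrum to be exponentially large nearby. The resulting attenuation compensates for the size of the cluster, which gives the first main result.

\begin{thm}[Square-Root Law]\label{thm:sqrt}
Assume the model of Section \ref{sec:model} and \eqref{A1}.
\begin{enumerate}
\item[(i)] There is an absolute constant $c$ such that $\bR\preceq c\,\kappa^2\bF^2$.
\item[(ii)] Let $1\le L\le G/2$, and suppose that $\hat P(z)\le M$ for all $z\in\Theta$ with $|z-\zs|\ge L/N$. Then $\bQ\preceq C(\hQ^2+\bI)$, where $C$ depends only on $\kappa$, $\gamma$, $L$ and $M$.
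\end{enumerate}
\end{thm}
\begin{IEEEproof}The proof is in Appendix \ref{app:sqrt}.\end{IEEEproof}

Part (ii) places no limit on the height of the signal peak. For $\gamma>0$ it gives $\|\hQ^{-1}\bb\|_{\bQ}^2\le C\|\bb\|^2$ for every $\bb$, so all the interference is brought down to the order of the noise. This applies in particular to the corrected steering vector of \cite{gu}, and hence to the unified beamformer of \cite{zhao}.

\section{Asymptotic Optimality}\label{sec:opt}

To go from a constant factor to optimality, we assume that the sector is \emph{clear}:
\begin{equation}\label{A2}
P_{\bQ}(z)\le M\qquad\text{for all }z\in\Theta. \tag{A2}
\end{equation}
In words, a receiver that knew $\bQ$ would lose at most a factor $M$ to the interference, wherever in the sector the signal lay. The condition involves neither the signal power nor the data.

\subsection{Localization of Optimal Beams}

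The next lemma shows that an optimal beam in a clear sector is concentrated, whatever lies outside. It also shows that the distant sidelobes of the beam can be removed at small cost.

\begin{lem}[Localization]\label{lem:loc}
Let $\bS$ be admissible and $0<t\le\frac12$. Suppose that $\nu=m$ and $P_{\bS}\le M$ on $D(z_0,t)$. There are constants $n_0$ and $C$, depending only on $M$, such that the following hold when $Nt\ge n_0$.
\begin{enumerate}
\item[(a)] For $0<s\le t/8$,
\[
\int_{|z-z_0|>s}|f_0|^2d\nu\le\frac C{Ns},\qquad \max_{z\in\TT,\ |z-z_0|\ge s}\frac{|f_0(z)|^2}{K_{\bS}(z)}\le\frac C{Ns}.
\]
\item[(b)] For each integer $k\ge1$ with $n_0k^2\le Nt$, there is $\bu\in\mathbb C^N$ with $u(z_0)=f_0(z_0)$ and
\[
\|\bu\|_{\bS}^2\le1+\frac{Ck^2}{Nt},\qquad P_{\bS}(z)|u(z)|^2\le\frac{Ck^2}{t}\Big(\frac t{8|z-z_0|}\Big)^{2k}\quad(z\in\TT).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}The proof is in Appendix \ref{app:loc}.\end{IEEEproof}

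Part (a) is a quantitative form of the Nevai condition \cite{bls}; see \cite{finski} for related kernel localization. What matters here is that the constants do not depend on $\nu$ outside the arc.

\subsection{The SINR Guarantee}

\begin{thm}\label{thm:opt}
Assume the model of Section \ref{sec:model}, \eqref{A1}, \eqref{A2} and $\gamma>0$. There are constants $G_0$ and $C$, depending only on $M$, $\kappa$ and $\gamma$, such that the following hold for $G\ge G_0$.
\begin{enumerate}
\item[(i)] For every look direction $z_0\in D(\zs,\Delta/4)$,
\[
\|\bw_{z_0}\|_{\bQ}^2\le\Big(1+C\frac{\log^2G}G\Big)P_{\bQ}(z_0).
\]
In particular, $\rho(\bw_{\zs})\ge1-C\log^2G/G$ for every $p>0$.
\item[(ii)] If $\hat z$ maximizes $\hat P$ over $\Theta$, then
\begin{equation}\label{eq:main}
\rho(\bw_{\hat z})\ge1-C\Big(\frac{\log^2G}G+\frac1p\Big).
\end{equation}
\end{enumerate}
The constants are uniform for $\gamma$ in compact subsets of $(0,\infty)$.
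\end{thm}
\begin{IEEEproof}The proof is in Appendix \ref{app:opt}.\end{IEEEproof}

The bound \eqref{eq:main} improves as the signal grows stronger, so there is no cancellation at high SNR. For fixed $\Delta$ and $M$, input SNR bounded below, and $T=8N$, the relative loss is $\mathcal O(\log^2N/N)$ with high probability. Sample matrix inversion loses about one eighth of the SINR at this training size, even with signal-free data and a known direction. The loading level need not match the noise power, and this freedom carries the guarantee over to worst-case design.

\begin{cor}\label{cor:wc}
Under the assumptions of Theorem \ref{thm:opt}, let $0<\varepsilon\le(8M)^{-1/2}$. The solution of
\[
\underset{\bw}{\mathsf{minimize}}\ \ \bw^\Hm\hQ\bw\qquad\mathsf{subject\ to}\ \ \mathrm{Re}[\bw^\Hm\ba(\hat z)]\ge\varepsilon\|\bw\|+1
\]
also satisfies \eqref{eq:main}, after enlarging $G_0$ and $C$.
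\end{cor}
\begin{IEEEproof}The proof is in Appendix \ref{app:opt}.\end{IEEEproof}

This program is an instance of the problem solved in closed form in \cite{zhao}. The corollary thus supplies parameters for which worst-case design is provably free of cancellation.

\begin{rem}\label{rem:angle}
Integration in the physical angle inserts the density $\sigma(e^{j\omega})=(\pi^2-\omega^2)^{-1/2}$, $|\omega|<\pi$, in the definition of $\hQ$. Theorems \ref{thm:sqrt}(ii) and \ref{thm:opt} remain valid if $\Theta$ and the support of $\mu$ stay a fixed distance from the endfire point $z=-1$. The constants then depend on that distance too. Appendix \ref{app:opt} gives the additional estimate.
\end{rem}

\section{Insight into the Guarantee: Scenes, Rate, and Dimension}\label{sec:insight}

\subsection{Clear Sectors and Sharpness of the Rate}

\begin{example}
Condition \eqref{A2} admits severe interference. Each bound below follows by inserting a test vector in \eqref{eq:capon} at a point $z_0\in\Theta$.

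\emph{Order $N$ interferers of arbitrary power.} Let them occupy any $N$th roots of unity at angular distance more than $\pi/N$ from $\Theta$. The conventional beam at the root nearest to $z_0$ nulls them all and has gain at least $2/\pi$ at $z_0$. So $M=\pi^2/4$.

\emph{An arbitrary spectrum.} Let $\mu$ be supported at distance at least $g$ from $\Theta$. Multiply the conventional beam of $\lceil N/2\rceil$ sensors by $((1+z\bar z_0)/2)^{\lfloor N/2\rfloor}$. This gives $M=2+\mu(\TT)(1-g^2/4)^{\lfloor N/2\rfloor}$, so the total power may grow exponentially in $N$.

\emph{Arbitrary spacing and power.} Let $K$ interferers lie at angular distance at least $2\pi K/N$ from $\Theta$. For an interferer $\xi$ at angular distance $x$ from $z_0$, put $l=\lfloor\pi/x\rfloor$. The factor $(z^l-\xi^l)/(z_0^l-\xi^l)$ nulls it and has modulus at most $\sqrt2$. Multiplying the same half-aperture beam by these factors gives $M=2^{K+1}$.
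\end{example}

\begin{example}
The rate in Theorem \ref{thm:opt} cannot be improved beyond $1/G$. Take $\mu=0$, $\hR=\bR$ and $\zs=1$, so that $\hat z=\zs$. Fix a proper arc $\Theta$, $\Delta$ and $\gamma$, and let $N\to\infty$. On $\Tc$ we have $\hat P=1+\mathcal O(N^{-2})$, uniformly in $p$. With $\bB=\cT(\hat P1_{\Tc})$, it follows that $\as^\Hm\bB\as=\mathcal O(1/N)$. The first entry of $\sqrt N\,\bB\as$ is
\[
\int_{\Tc}\hat P\,\frac{1-z^N}{1-z}\,dm,
\]
whose real part tends to $m(\Tc)/2$ by the Riemann--Lebesgue lemma. Let $\boldsymbol\Pi$ project orthogonally to $\as$. Then $\boldsymbol\Pi\hQ(\as-\bw_{\zs})=\boldsymbol\Pi\bB\as$, and $\|\hQ\|$ is bounded. Hence $1/\rho-1=\|\bw_{\zs}-\as\|^2$ is at least a constant times $1/N\asymp1/G$.
\end{example}

\subsection{The Critical Dimension}

We now leave the ULA. Fix $N$, and let $\ba(\theta)$ be a continuous unit steering vector on a compact set $\Tc\subset\mathbb R^d$. Azimuth and elevation, or angle and range, give $d=2$. One interferer of power $q$ lies at an interior point $\theta_1$, near which $\ba$ is twice continuously differentiable. Put $\ba_1=\ba(\theta_1)$.

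We call the scene \emph{nondegenerate} if three conditions hold: no $\ba(\theta)$ with $\theta\ne\theta_1$ is a multiple of $\ba_1$; no derivative of $\ba$ at $\theta_1$ in a nonzero direction is a multiple of $\ba_1$; and the unit signal vector satisfies $0<|\ba_1^\Hm\as|<1$. We give the method both $\as$ and the exact covariance $\bR=\bI+p\,\as\as^\Hm+q\,\ba_1\ba_1^\Hm$, and define
\[
\hQ_\beta=\int_{\Tc}P_{\bR}^{\beta}\,\ba\ba^\Hm d\theta+\gamma\bI .
\]
The standard reconstruction has $\beta=1$.

\begin{thm}\label{thm:dim}
Fix a nondegenerate scene and $0<\beta<1+d/2$, and let $q\to\infty$. Then $\hQ_\beta=\hat q\,\ba_1\ba_1^\Hm+\mathcal O(1)$, where
\[
\hat q\asymp q^{\beta-d/2}\ \ (\beta>d/2),\qquad\hat q\asymp\log q\ \ (\beta=d/2),\qquad\hat q\asymp1\ \ (\beta<d/2).
\]
For all but at most $N-1$ values of $\gamma>0$,
\[
\rho(\hQ_\beta^{-1}\as)\asymp\min\{1,\hat q^2/q\}.
\]
\end{thm}
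\begin{IEEEproof}The proof is in Appendix \ref{app:dim}.\end{IEEEproof}

For $\beta=1$, the efficiency is of order $1$ when $d=1$, of order $\log^2q/q$ when $d=2$, and of order $1/q$ when $d\ge3$. Within the stated range, it stays bounded away from zero exactly when $\beta\ge(d+1)/2$. The case $d=\beta=1$ also shows that the squares in Theorem \ref{thm:sqrt} cannot be replaced by any smaller power.

\section{Conclusion}\label{sec:con}

On a calibrated ULA, the Capon integral recovers the square root of the interference power, and that is exactly enough to suppress the interference to the noise level. When the signal sector is clear and many beamwidths wide, the resulting beamformer is asymptotically optimal from order $N$ snapshots, however strong the signal in them. With two direction parameters, the same integral generically fails against one sufficiently strong interferer.

The guarantees assume an exact array manifold and exact integration, so they do not cover gain and phase errors or a coarse integration grid. Theorem \ref{thm:opt} steers to the true direction or the Capon peak; for the steering correction of \cite{gu} we have proved interference suppression only. We have not evaluated the constants, and numerical bounds for small arrays remain open.

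\appendices

\section{Proofs of Lemmas \ref{lem:inv} and \ref{lem:count}}\label{app:lem}

We use the bound $|w|^2\le N\|\bw\|^2$ on the closed unit disk, and four further elementary facts.
\begin{enumerate}
\item[(F1)] For $z,\xi\in\TT$, $|z-(1-s)\xi|^2=s^2+(1-s)|z-\xi|^2$.
\item[(F2)] If $f$ has degree below $N$ and no zeros in the open unit disk, then $|f((1-s)z)|^2\ge e^{-2Ns}|f(z)|^2$ for $z\in\TT$ and $0\le s\le\frac12$. Indeed, each zero $\xi$ satisfies $|rz-\xi|^2-r|z-\xi|^2=(1-r)(|\xi|^2-r)\ge0$ for $0\le r\le1$.
\item[(F3)] Let $U\ge0$ be harmonic in the unit disk. Let $\lambda,\lambda_0$ be points of the disk at distances $y\le t$ from $\TT$, respectively, with $|\lambda-\lambda_0|\le2t$. Then $U(\lambda)\le18(t/y)U(\lambda_0)$ and $|\nabla U(\lambda)|\le2U(\lambda)/y$. These Harnack inequalities follow from the Poisson kernel.
\item[(F4)] If a measure gives $D(\xi,s)$ mass at most $Bs$ for all $s\ge h$, then its integral of $|z-\xi|^{-2}$ over $|z-\xi|\ge h$ is at most $4B/h$, by a dyadic sum.
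\end{enumerate}

\begin{IEEEproof}[Proof of Lemma \ref{lem:inv}]
The numerator of \eqref{eq:kernel} has degree at most $N$ and vanishes at $z=1/\bar\zeta$, so $k_\zeta$ is a polynomial of degree below $N$. For $0<|\zeta|<1$ and any $\bw$,
\[
\int\hat Pw\overline{k_\zeta}\,dm=\varphi(\zeta)\int\frac{w/\varphi}{1-\bar z\zeta}\,dm-\psi(\zeta)\int\frac{w/\psi}{1-\bar z\zeta}\,dm .
\]
The first term is $w(\zeta)$ by Cauchy's formula. The second is zero, because $w/\psi=w\bar z^N/\bar\varphi$ has only negative frequencies. By continuity, $\mathbf k_\zeta^\Hm\bF\bw=w(\zeta)$ also for $\zeta\in\TT$, which is the first claim. Taking $\bw=\bF^{-1}\bb$ gives $w(\zeta)=\int b\overline{k_\zeta}\,dm$. Expanding $(1-\bar z\zeta)^{-1}$ for $|\zeta|<1$ gives the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:count}]
Since $P_{\bS}\ge1$, we may assume $s\le\frac12$. Put $\lambda=(1-s)\xi$ and $\chi(z)=s^2/|z-\lambda|^2$. By (F1), $\chi\le1$ on $\TT$ and $\chi\ge\frac12$ on $D(\xi,s)$.

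Choose an $\bS$-orthonormal basis with $e_l(\lambda)=0$ for $l\ge1$. For any node system, Parseval's identity reads $\|\bw\|_{\bS}^2=\sum_n|w(z_n)|^2/K_{\bS}(z_n)$. Apply it to the polynomials $se_l/(z-\lambda)$, $l\ge1$, and sum. Since $\int\chi|e_0|^2d\nu\le1$, we obtain
\begin{equation}\label{eq:chi}
\int\chi\,d\Lambda_{\bS}\le1+\sum_n\chi(z_n).
\end{equation}
Now take the system with $z_0=\xi$. The zeros of $f_0$ are $z_1,\ldots,z_{N-1}$, so (F1) gives
\[
\sum_{n\ge1}\chi(z_n)\le-\sum_{n\ge1}\log(1-\chi(z_n))=\log\frac{|f_0(\lambda)|^2}{(1-s)^{N-1}|f_0(\xi)|^2}\le2Ns+\log P_{\bS}(\xi).
\]
The last step uses $|f_0(\lambda)|^2\le N$ and $|f_0(\xi)|^2=N/P_{\bS}(\xi)$. Together with $\chi(\xi)=1$ and \eqref{eq:chi}, this bounds $\Lambda_{\bS}(D(\xi,s))$ as claimed. It also shows that this system has at most $2+4Ns+2\log P_{\bS}(\xi)$ nodes in the arc. By interlacing, any other system has at most one more.
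\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

Write $\Lambda=\Lambda_{\bR}$, and let $\mathcal P[v]$ be the Poisson integral of $v$. We use Carleson's embedding theorem \cite{garnett}: if a measure $\varsigma$ on the disk gives every box $\{rz:z\in D(\xi,\ell),\ 1-r\le\ell\}$ mass at most $B\ell$, then $\int|\mathcal P[v]|^2d\varsigma\le cB\int|v|^2dm$.

\begin{IEEEproof}[Proof of part (i)]
Replacing $\hR$ by $\kappa\hR$ multiplies $\bF$ by $\kappa$. It therefore suffices to prove $\|\bF^{-1}\bb\|_{\bR}^2\le c\|\bb\|^2$ when $\hR\succeq\bR$. In that case $|\varphi|^2\le1/P_{\bR}\le1$. By Lemma \ref{lem:inv}, it is enough to show
\begin{equation}\label{eq:goal}
\frac1N\int|g|^2d\Lambda\le c\|\bb\|^2,\qquad g=[v]_+,\quad v\in\{\bar\varphi b,\bar\psi b\}.
\end{equation}

\emph{Step 1: a scale for each direction.} For $\zeta\in\TT$, let $t=t(\zeta)$ be the largest element of
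\[
\{1/N\}\cup\{s>0:\Lambda(D(\zeta,s))\ge12Ns\}.
\]
Since $\Lambda(\TT)=N$, we have $t\le\frac12$. If $t>1/N$ and $z\in D(\zeta,t)$, Lemma \ref{lem:count} gives
\[
12Nt\le\Lambda(D(z,2t))\le4+8Nt+2\log P_{\bR}(z).
\]
Hence $|\varphi(z)|\le e^{1-Nt}\le1/(Nt)$. The bound $|\varphi|\le1/(Nt)$ is trivial if $t=1/N$. So in both cases $|v|\le|b|/(Nt)$ on $D(\zeta,t)$, while $|v|\le|b|$ everywhere.

\emph{Step 2: moving into the disk.} Put $\lambda(\zeta)=(1-t)\zeta$ and $x=\bar z\zeta$. Since $v$ has no frequency above $N-1$,
\[
g(\zeta)-g(\lambda(\zeta))=\int v(z)\Big[\frac1N\sum_{l=N}^{2N-1}\frac{1-x^l}{1-x}-\frac1{1-(1-t)x}\Big]dm(z).
\]
The bracket has modulus at most $3N$. Comparing each of its two terms with $1/(1-x)$ shows that the modulus is also at most $4t/|z-\zeta|^2$. Use the first bound on $D(\zeta,t)$ and the second outside. The Poisson kernel at $\lambda(\zeta)$ is at least $t/(t^2+|z-\zeta|^2)$, so Step 1 yields
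\[
|g(\zeta)|\le\mathcal P\big[|g|+8|b|\big](\lambda(\zeta)).
\]

\emph{Step 3: the embedding.} Let $\varsigma$ be the image of $\Lambda/N$ under $\zeta\mapsto\lambda(\zeta)$. This map is measurable because $t(\cdot)$ is upper semicontinuous. If the box over $D(\xi,\ell)$ contains some $\lambda(\zeta)$, then $2\ell>t(\zeta)$, and so
\[
\Lambda(D(\xi,\ell))\le\Lambda(D(\zeta,2\ell))<24N\ell .
\]
Carleson's theorem applies with $B=24$. Since $\int|g|^2dm\le\|\bb\|^2$, it gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (ii)]
Put $\delta=L/N$, $J=D(\zs,\delta)$ and $V=\hat P1_{\Theta\setminus J}-\gamma$, so that $|V|\le C$. For any $\bw$,
\begin{equation}\label{eq:split}
\bw=\bF^{-1}\big(\hQ\bw+\cT(V)\bw\big)+\by_0,\qquad\by_0=\bF^{-1}\cT(\hat P1_J)\bw .
\end{equation}
By part (i), the first term has $\bR$-norm at most $C(\|\hQ\bw\|+\|\bw\|)$. It remains to bound the term $\by_0$, which contains the signal peak.

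\emph{Step 1: an envelope bound.} We claim that
\begin{equation}\label{eq:env}
|y(\zeta)|\le\frac{B|\varphi(\zeta)|}{\sqrt N|\zeta-\zs|}\ \text{ on }\Tc\quad\Longrightarrow\quad\|\by\|_{\Ri}^2\le\frac{CB^2}G .
\end{equation}
At an endpoint of $J$ we have $P_{\bR}\le\kappa M$. Lemma \ref{lem:count}, applied there with radius $2s$, gives $\Lambda(D(\zs,s))\le CNs$ for all $s\ge\delta$. Also $|\varphi|^2d\mu\le\kappa\,d\Lambda$. By (F4),
\[
\|\by\|_{\Ri}^2=\frac1N\int|y|^2d\mu\le\frac{\kappa B^2}{N^2}\int_{|\zeta-\zs|\ge\Delta}\frac{d\Lambda}{|\zeta-\zs|^2}\le\frac{CB^2}{N\Delta}.
\]

\emph{Step 2: passing under the peak.} Let $\zeta\in\Tc$ and $\tilde w(z)=z^{N-1}\overline{w(1/\bar z)}$. We have $y_0(\zeta)=\int_J\hat Pw\overline{k_\zeta}\,dm$. Inserting \eqref{eq:kernel} and conjugating the second resulting integral gives
\[
|y_0(\zeta)|\le\frac{|\varphi(\zeta)|}{2\pi}\Big(\Big|\int_J\frac{w(z)\,dz}{\varphi(z)(z-\zeta)}\Big|+\Big|\int_J\frac{\tilde w(z)\,dz}{\varphi(z)(z-\zeta)}\Big|\Big).
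\]
Both integrands are analytic in the disk and across $J$. Replace $J$ by the path that runs radially inward from one endpoint, along $(1-\delta)J$, and radially out to the other endpoint. This path has length at most $c\delta$. On it, $|z-\zeta|\ge|\zeta-\zs|/4$ by (F1).

The function $U=\log(\kappa/|\varphi|^2)$ is harmonic and nonnegative in the disk. By (F2), it is at most $\log(\kappa M)+2L$ on the radial segments. By (F3), it is at most $18$ times this on the inner arc. Thus $|1/\varphi|\le C$ on the whole path, whatever the height of the peak. Since $|w|,|\tilde w|\le\sqrt N\|\bw\|$ there, \eqref{eq:env} applies with $B=C\|\bw\|$:
\begin{equation}\label{eq:peak}
\|\by_0\|_{\Ri}^2\le C\|\bw\|^2/G .
\end{equation}
Combining this with \eqref{eq:split} gives $\|\bw\|_{\bQ}^2\le C(\|\hQ\bw\|^2+\|\bw\|^2)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:loc}}\label{app:loc}

\begin{IEEEproof}
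Take the node system through $z_0$ and put $\omega=(z-z_0)f_0$. Comparing zeros shows that $f_n=\tau_n\omega/(z-z_n)$ with $\tau_n\ne0$ and $\tau_0=1$. Define
\[
A(s)=\sum_{z_n\in D(z_0,s)}|\tau_n|^2\ge1 .
\]
Steps 1 to 4 show that the nodes near $z_0$ are dense and that their coefficients $|\tau_n|$ are bounded below. Throughout, $n_0$ is taken sufficiently large in terms of $M$.

\emph{Step 1: density of the nodes.} Let $\xi\in D(z_0,t/2)$ and $s=4\pi M/N\le t/2$. With $\chi$ as in Appendix \ref{app:lem},
\[
\int\chi\,d\Lambda_{\bS}\ge\frac12\cdot\frac NM\cdot\frac s\pi=2 .
\]
By \eqref{eq:chi}, $\sum_n\chi(z_n)\ge1$. Suppose that the node nearest to $\xi$ is at distance $h\ge1/N$. Then (F1), Lemma \ref{lem:count} and (F4) give $1\le2s^2\sum_n|z_n-\xi|^{-2}\le Cs^2N/h$, so $h\le C/N$. Consequently, every subarc of $D(z_0,t/2)$ of length $\ell\ge C/N$ contains at least $N\ell/C$ nodes other than $z_0$.

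\emph{Step 2: a Cauchy transform.} For $\lambda$ off $\TT$ or at a node, put
\[
h_\lambda=\frac\omega{z-\lambda},\qquad Y(\lambda)=\int\Big(\frac{z+\lambda}{z-\lambda}-\frac{z+z_0}{z-z_0}\Big)|\omega|^2d\nu .
\]
The subtracted fraction is purely imaginary on $\TT$. A direct computation therefore gives, for any two such points,
\[
Y(\lambda)+\overline{Y(\xi)}=2(1-\lambda\bar\xi)\langle h_\lambda,h_\xi\rangle_{L^2(\nu)} .
\]
Since $Y(z_0)=0$, orthogonality yields $Y(z_n)=0$ for all $n$. For $\lambda\notin\TT$ let $y=|1-|\lambda||$. The choices $\xi=z_n$ and $\xi=\lambda$ give
\begin{equation}\label{eq:coef}
|\langle h_\lambda,f_n\rangle|=\frac{|\tau_n||Y(\lambda)|}{2|\lambda-z_n|},\qquad\|h_\lambda\|_{L^2(\nu)}^2\le\frac{|Y(\lambda)|}y .
\end{equation}
If $|\lambda-z_0|\le s$, Bessel's inequality gives $\|h_\lambda\|_{L^2(\nu)}^2\ge A(s)|Y(\lambda)|^2/(16s^2)$. Hence
\begin{equation}\label{eq:Y}
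|Y(\lambda)|\le\frac{16s^2}{A(s)y},\qquad\|h_\lambda\|_{L^2(\nu)}^2\le\frac{16s^2}{A(s)y^2}.
\end{equation}

\emph{Step 3: an analytic Wronskian.} We remove the jump of $Y$ across the arc by forming a Wronskian, a device familiar from the Riemann--Hilbert theory of orthogonal polynomials \cite{fik}. Let $\Omega(\lambda)=\omega(\lambda)\overline{\omega(1/\bar\lambda)}$. It equals $|\omega|^2$ on $\TT$ and is a constant multiple of $\lambda^{-N}\omega(\lambda)^2$.

Because $\nu=m$ on $D(z_0,t)$, the inner and outer branches of $Y$ continue analytically across the interior of this arc. By the Plemelj formula they differ by $2\Omega$. Therefore
\[
W=Y'-Y\,\Omega'/\Omega
\]
is a single meromorphic function on the disk $|\lambda-z_0|<t$. Let $z_n$ be a node in this disk, and let $\lambda\to z_n$ radially in \eqref{eq:coef}. By dominated convergence, the inner branch vanishes at $z_n$ and $|Y'(z_n)|=2/|\tau_n|^2$. Since $\Omega$ has a double zero there, $W(z_n)=-Y'(z_n)$. Thus $W$ is analytic on the disk, and
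\begin{equation}\label{eq:W}
|W(z_n)|=2/|\tau_n|^2 .
\end{equation}

To bound $W$, write $A=A(t)$ and let $|\lambda-z_0|\le t/2$, $\lambda\notin\TT$. By \eqref{eq:Y} and Cauchy's estimate, $|Y|\le ct^2/(Ay)$ and $|Y'|\le ct^2/(Ay^2)$. The function $U=\log(N/|f_0|^2)$ is harmonic and nonnegative in the unit disk, and (F2) gives $U((1-t)z_0)\le\log M+2Nt$. By (F3), $|f_0'/f_0|\le CN(t/y)^2$ when $|\lambda|<1$, and hence
\[
|\Omega'/\Omega|\le CN(t/y)^2 .
\]
This bound also holds for $|\lambda|>1$, because $|\lambda\Omega'/\Omega|$ is invariant under $\lambda\mapsto1/\bar\lambda$. Altogether, $|W|\le C(Nt/A)(t/y)^3$.

The function $|W|^{1/4}$ is subharmonic, and $(t/y)^{3/4}$ has bounded mean over disks of radius $t/4$. It follows that $|W|\le CNt/A$ for $|\lambda-z_0|\le t/4$. By Cauchy's estimate, $|W'|\le CN/A$ for $|\lambda-z_0|\le t/8$.

\emph{Step 4: the coefficients.} Put $E=D(z_0,t/8)$. Since $|W(z_0)|=2$, Step 3 gives
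\begin{equation}\label{eq:tau}
|\tau_n|^{-2}\le1+CN|z_n-z_0|/A\qquad(z_n\in E).
\end{equation}
By Step 1, $E$ contains $r\ge Nt/C$ nodes, the $l$th of which is within $Cl/N$ of $z_0$. Insert \eqref{eq:tau} in the definition of $A$ and divide by $A$. For a constant $C_1$ depending only on $M$,
\[
1\ge\sum_{l=1}^r\frac1{A+C_1l}\ge\frac1{C_1}\log\frac{A+C_1(r+1)}{A+C_1}.
\]
Since $A\ge1$, this forces $A\ge Nt/C$. Returning to \eqref{eq:tau} and using Step 1 again, we obtain
\begin{equation}\label{eq:A}
|\tau_n|^2\ge1/C\quad(z_n\in E),\qquad A(s)\ge Ns/C\quad(0<s\le t/8).
\end{equation}

\emph{Step 5: part (a).} Take $\lambda=(1-s)z_0$ in \eqref{eq:Y}. By (F1), $|f_0|^2\le2|h_\lambda|^2$ where $|z-z_0|>s$, so the integral in (a) is at most $32/A(s)$. If $|z-z_0|\ge s$ and $z_n\in D(z_0,s)$, then $|f_n(z)|\ge|\tau_n||f_0(z)|/2$. Hence $K_{\bS}(z)\ge A(s)|f_0(z)|^2/4$. Both claims now follow from \eqref{eq:A}.

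\emph{Step 6: part (b).} Let $g$ be a polynomial of degree below $k$. The Markov inequality for connected compact sets \cite{pom} states that $\max_E|g'|\le ck^2\max_E|g|/\operatorname{diam}E$. So $|g|\ge\frac12\max_E|g|$ on a subarc of $E$ of length $ct/k^2$. By Step 1,
\[
|g(z_0)|^2\le\frac{Ck^2}{Nt}{\sum_n}'|g(z_n)|^2,
\]
where the primed sum runs over the nodes in $E$ other than $z_0$. By duality there are numbers $x_n$ such that
\[
g(z_0)+{\sum_n}'x_ng(z_n)=0\ \text{ for all such }g,\qquad{\sum_n}'|x_n|^2\le\frac{Ck^2}{Nt}.
\]
Set $u=f_0+\sum_n'(x_n/\tau_n)f_n$. Then $u(z_0)=f_0(z_0)$, and orthonormality and \eqref{eq:A} give the bound on $\|\bu\|_{\bS}^2$. For fixed $z\ne z_0$, apply the displayed identity to the polynomial
\[
g(\xi)=\frac1{z-\xi}\Big[1-\Big(\frac{\xi-z_0}{z-z_0}\Big)^k\Big]
\]
and multiply by $\omega(z)$. The result is
\[
u(z)={\sum_n}'\frac{x_n}{\tau_n}\Big(\frac{z_n-z_0}{z-z_0}\Big)^kf_n(z).
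\]
The Cauchy--Schwarz inequality and $\sum_n|f_n|^2=N/P_{\bS}$ give the pointwise bound.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:opt}, Corollary \ref{cor:wc}, and Remark \ref{rem:angle}}\label{app:opt}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
Put $\eta=\log^2G/G$, and take $G_0$ large enough for each application of Lemma \ref{lem:loc} below. All bounds are uniform for $\gamma$ in compact subsets of $(0,\infty)$.

\emph{Step 1: the effect of the signal.} Let $\vartheta(z)$ be the angle between the complex lines spanned by $\bQ^{-1/2}\ba(z)$ and $\bQ^{-1/2}\as$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
P_{\bR}(z)\sin^2\vartheta(z)\le P_{\bQ}(z),\qquad P_{\bR}(\zs)=p+P_{\bQ}(\zs).
\end{equation}
Apply Lemma \ref{lem:loc}(a) to $\bQ$ at $\zs$ with $t=\Delta$. The ratio $|f_0|^2/K_{\bQ}$ is $\cos^2\vartheta$. So there is $L=L(M)\ge1$ such that $\cos^2\vartheta(z)\le\frac12$ for $|z-\zs|\ge L/N$, provided that $G\ge8L$. Hence
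\begin{equation}\label{eq:off}
\hat P(z)\le2\kappa P_{\bQ}(z)\qquad\text{for }|z-\zs|\ge L/N .
\end{equation}
In particular, the hypothesis of Theorem \ref{thm:sqrt}(ii) holds with bound $2\kappa M$, and we may use \eqref{eq:split}--\eqref{eq:peak}.

\emph{Step 2: the output noise.} For $z_0\in D(\zs,\Delta/2)$, take $\bu$ from Lemma \ref{lem:loc}(b) with $\bS=\bQ$, $t=\Delta/2$ and $k=\lceil\log G\rceil$. On $\Tc$ we have $|z-z_0|>t$, so \eqref{eq:off} gives
\begin{equation}\label{eq:out}
\int_{\Tc}\hat P|u|^2dm\le\frac{Ck^2}{64^kt}\int_{|z-z_0|>t}\frac{t^2\,dm}{|z-z_0|^2}\le C\eta .
\end{equation}
Also $\|\bu\|^2\le\|\bu\|_{\bQ}^2\le1+C\eta$ and $|u(z_0)|^2=N/P_{\bQ}(z_0)$. Using $\bu$ as a test vector in \eqref{eq:capon} yields
\begin{equation}\label{eq:noise}
\|\bw_{z_0}\|^2\le\gamma^{-1}\|\bw_{z_0}\|_{\hQ}^2=\gamma^{-1}P_{\hQ}(z_0)\le(1+C\eta)P_{\bQ}(z_0)\le2M .
\end{equation}

\emph{Step 3: the output interference.} Let $z_0\in D(\zs,\Delta/4)$ and $\bw=\bw_{z_0}$. The matrix $\hQ/\gamma$ is admissible, with measure $d\hat\nu=(1+\hat P1_{\Tc}/\gamma)\,dm$. By \eqref{eq:noise}, it satisfies the hypotheses of Lemma \ref{lem:loc} at $z_0$, with $t=\Delta/4$ and bound $2M$. The vector $\bw$ is a multiple of the corresponding $\mathbf f_0$, by a factor at most $\sqrt{2M}$. Thus
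\begin{equation}\label{eq:tail}
\int_{|z-z_0|>s}|w|^2d\hat\nu\le\frac C{Ns}\qquad(0<s\le\Delta/32).
\end{equation}
Let $E=D(z_0,\Delta/32)$. Applying the Cauchy--Schwarz inequality on $D(z_0,1/N)$ and on each dyadic shell around it gives $\int_E|w|\,dm\le C\log G/\sqrt N$.

By \eqref{eq:split}, $\bw=\by_0+\by_1+\by_2$, where
\[
\by_1=\bF^{-1}\big(P_{\hQ}(z_0)\ba(z_0)+\cT(V1_E)\bw\big),\qquad\by_2=\bF^{-1}\cT(V1_{\TT\setminus E})\bw .
\]
From \eqref{eq:peak}, $\|\by_0\|_{\Ri}^2\le C/G$. From Theorem \ref{thm:sqrt}(i) and \eqref{eq:tail}, $\|\by_2\|_{\Ri}^2\le C/G$. For the remaining term,
\[
y_1(\zeta)=\frac{P_{\hQ}(z_0)}{\sqrt N}\,\overline{k_\zeta(z_0)}+\int_EVw\overline{k_\zeta}\,dm .
\]
For $z\in E$ and $\zeta\in\Tc$, formula \eqref{eq:kernel} gives $|k_\zeta(z)|\le4\sqrt\kappa\,|\varphi(\zeta)|/|\zeta-\zs|$. So \eqref{eq:env} applies to $\by_1$ with $B=C\log G$. Hence $\|\bw\|_{\Ri}^2\le C\eta$. Together with \eqref{eq:noise} and $P_{\bQ}\ge1$, this proves (i).

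\emph{Step 4: the estimated direction.} If $p\le2\kappa^2M$, then \eqref{eq:main} is trivial for large $C$. Otherwise \eqref{eq:SM} gives $\hat P(\hat z)\ge p/\kappa>2\kappa M$. By \eqref{eq:off}, $|\hat z-\zs|<L/N\le\Delta/4$, so (i) applies at $\hat z$. It shows that the angle between $\bQ^{1/2}\bw_{\hat z}$ and $\bQ^{-1/2}\ba(\hat z)$ has squared sine at most $C\eta$.

Moreover, $P_{\bR}(\hat z)\ge p/\kappa^2$, so \eqref{eq:SM} gives $\sin^2\vartheta(\hat z)\le\kappa^2M/p$. Finally, $1-\rho(\bw_{\hat z})$ is the squared sine of the angle between $\bQ^{1/2}\bw_{\hat z}$ and $\bQ^{-1/2}\as$. The sine of the angle between complex lines obeys the triangle inequality, which proves (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:wc}]
The problem is strictly feasible because $\varepsilon<1$. As in Step 4, we may assume $p>2\kappa^2M$. By \eqref{eq:noise}, $2\bw_{\hat z}$ is feasible, so the optimal value $v^\star$ is at most $8\gamma M$. The Lagrange multiplier equals $2v^\star$ \cite{zhao}, and stationarity reads
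\[
\Big(\hQ+\frac{\varepsilon v^\star}{\|\bw\|}\bI\Big)\bw=v^\star\ba(\hat z).
\]
Feasibility forces $\|\bw\|\ge1$. So $\bw$ is a multiple of the beamformer \eqref{eq:rec} with a loading level in $[\gamma,(1+8M)\gamma]$, and Theorem \ref{thm:opt} is uniform over this interval.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark \ref{rem:angle}]
Now $\hQ=\cT(\sigma\hat P1_{\Tc})+\gamma\bI$, while $\bF$ is unchanged. The density $\sigma$ is integrable, is at least $1/\pi$, and is bounded and Lipschitz away from $-1$. Hence \eqref{eq:out}--\eqref{eq:tail} hold with $\sigma\hat P$ in place of $\hat P$. For $\zeta$ in the support of $\mu$, the decomposition \eqref{eq:split} becomes
\[
\sigma(\zeta)w(\zeta)=\mathbf k_\zeta^\Hm(\hQ-\gamma\bI)\bw+\sigma(\zeta)\,\mathbf k_\zeta^\Hm\cT(\hat P1_\Theta)\bw+e(\zeta),\qquad e(\zeta)=\int_{\Tc}(\sigma(\zeta)-\sigma)\hat Pw\overline{k_\zeta}\,dm .
\]
The first two terms are bounded as before, treating the two summands of $V$ separately. For the third, $|\sigma(\zeta)-\sigma(z)|\le C\sigma(z)|z-\zeta|$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
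\[
|e(\zeta)|^2\le C|\varphi(\zeta)|^2X,\qquad X=\int_{\Tc}\sigma\hat P|w|^2dm .
\]
Since $\int|\varphi|^2d\mu\le\kappa N$, this term contributes at most $CX$ to the output interference. In Theorem \ref{thm:sqrt}(ii), $X\le\|\bw\|\|\hQ\bw\|$. In Theorem \ref{thm:opt}, $X\le C/G$ by \eqref{eq:tail}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}

\begin{IEEEproof}
Put $\bR_0=\bI+p\,\as\as^\Hm$ and $q'=q+1/(\ba_1^\Hm\bR_0^{-1}\ba_1)$. Decompose $\ba(\theta)=\alpha\ba_1+\br$ with $\ba_1^\Hm\bR_0^{-1}\br=0$. The Sherman--Morrison formula gives
\[
1/P_{\bR}=\br^\Hm\bR_0^{-1}\br+|\alpha|^2/q' .
\]
By nondegeneracy, $\br\ne\mathbf0$ for $\theta\ne\theta_1$. Outside any ball around $\theta_1$, the spectrum $P_{\bR}$ is therefore uniformly bounded and converges as $q\to\infty$.

Near $\theta_1$, write $x=\theta-\theta_1$. Then $\alpha=1+\mathcal O(|x|)$ and $\br=\mathbf Dx+\mathcal O(|x|^2)$, and the real quadratic form $h(x)=\|\mathbf Dx\|_{\bR_0^{-1}}^2$ is positive definite. Uniformly in $q$,
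\[
P_{\bR}^\beta=\big(h(x)+1/q'\big)^{-\beta}\big(1+\mathcal O(|x|)\big).
\]
Define $\hat q=\int_{\Tc}P_{\bR}^\beta|\alpha|^2d\theta$. Polar coordinates give the three stated orders of $\hat q$.

The term $P_{\bR}^\beta\br\br^\Hm$ is $\mathcal O(|x|^{2-2\beta})$. The cross term $P_{\bR}^\beta\bar\alpha\br$ differs by $\mathcal O(|x|^{2-2\beta})$ from the odd function $(h+1/q')^{-\beta}\mathbf Dx$, whose integral over a ball is zero. Since $2\beta-2<d$, dominated convergence gives
\[
\hQ_\beta=\hat q\,\ba_1\ba_1^\Hm+\gamma\bI+\bB_q,\qquad\bB_q\to\bB,
\]
with $\bB_q$ independent of $\gamma$.

All eigenvalues of $\hQ_\beta$ are at least $\gamma$. The largest is of order $\hat q$ and the others are bounded, so $\det\hQ_\beta\asymp\hat q$. For $\bw=\hQ_\beta^{-1}\as$, the rank-one update formula gives
\[
\ba_1^\Hm\bw=\frac{\ba_1^\Hm\operatorname{adj}(\gamma\bI+\bB_q)\,\as}{\det\hQ_\beta}.
\]
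The numerator converges to a polynomial in $\gamma$ of degree $N-1$, with leading coefficient $\ba_1^\Hm\as\ne0$. Unless $\gamma$ is one of its roots, $|\ba_1^\Hm\bw|\asymp1/\hat q$.

Finally, let $\bb\ne\mathbf0$ be the component of $\as$ orthogonal to $\ba_1$. Then
\[
|\bb^\Hm\as|^2/\|\bb\|_{\hQ_\beta}^2\le\as^\Hm\bw\le\|\bw\|\le1/\gamma,
\]
and the left side is bounded away from zero. The output SINR is thus of order $p/(1+q/\hat q^2)$. The optimal SINR lies between $p\|\bb\|^2$ and $p$, and the claim follows.
\end{IEEEproof}

\end{document}
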